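\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{First-order accuracy of entropic JKO steps\\ and a linearly convergent Newton solver}}
\author{Claude}
\date{Autonomous unpublished manuscript}

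\begin{document}
\maketitle

\begin{abstract}
The convergence theory of inexact JKO and proximal-gradient algorithms needs quantitative bounds on the error of each step. We prove such bounds for the free energy with an arbitrary convex potential. First, the entropic JKO step with regularization $\alpha\tau$ is nonexpansive, and its errors add up in squares. The entropic and exact schemes therefore stay within $\alpha\sqrt{dT/2}$ of each other up to time $T$, for every initial measure and all stepsizes. This is optimal up to a constant, and the previously known order was $\sqrt\alpha$. Second, following the entropic steps as $\alpha\to0$ with Newton's method computes the unregularized step at a linear rate. For $N$ particles of equal mass, each halving of the error bound takes $O(\sqrt d\,\log^3N)$ linear systems, whatever the potential, the stepsize and the positions of the particles. The proofs combine a local form of Pr\'ekopa's theorem with a discrete Calder\'on--Zygmund inequality.
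\end{abstract}

\section{Introduction}

The Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO,AGS} for a functional $\cG$ on the Wasserstein space $(\cP_2(\R^d),W_2)$ iterates the proximal map
\begin{equation}\label{eq:jko}
J_\tau(\mu):=\argmin_{\rho\in\cP_2(\R^d)}\Big\{\cG(\rho)+\frac1{2\tau}W_2^2(\rho,\mu)\Big\}.
\end{equation}
The basic example, and the subject of this paper, is the free energy
\begin{equation}\label{eq:free}
\cG(\rho)=\int F\dd\rho+\Ent(\rho),\qquad \Ent(\rho)=\int\rho\log\rho ,
\end{equation}
with $F$ convex. We allow $F=+\infty$ outside a convex domain. The case $F=0$ is the backward step of the Wasserstein proximal-gradient algorithm \cite{SKL}.

Problem \eqref{eq:jko} can rarely be solved exactly. Write $\Err_\mu(\rho)$ for the value of its objective at $\rho$ minus the minimum. Di Marino, Naldi and Villa \cite{DNV} study iterations that satisfy a \emph{distance-type} or a \emph{variational-type} error condition,
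\begin{equation}\label{eq:errors}
W_2\big(\mu_{n+1},J_{\tau_n}(\mu_n)\big)\le\epsilon_n
\qquad\text{or}\qquad
\Err_{\mu_n}(\mu_{n+1})\le\frac{\epsilon_n^2}{2\tau_n}.
\end{equation}
They prove convergence to a minimizer under $\sum_n\epsilon_n<\infty$ and a compatibility condition with the stepsizes. In \cite[Section 3.2 and Conclusions]{DNV} they leave open how to guarantee \eqref{eq:errors}, by either of the two routes used in practice. One route modifies the problem by entropic regularization, and the question is how far this moves the solution. The other runs an inner solver such as ALG2 \cite{BCL}, and the question is to find a solver with a quantitative, ideally linear, rate. We answer both questions for the free energy, the second one for finitely supported inputs.

\subsection{Entropic JKO}

Let $J_\tau^\alpha$ be the entropic step of \cite{Peyre,CDPS}, in which the transport cost $\frac12\|x-y\|^2$ is regularized by $\alpha\tau$ times the entropy of the plan (Definition~\ref{def:step}). Thus $J_\tau^0=J_\tau$.

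\begin{theorem}[Error of the entropic step]\label{thm:intro1}
For all $\mu,\nu\in\cP_2(\R^d)$, $\tau>0$ and $\alpha,\alpha'\ge0$,
\[
W_2^2\big(J_\tau^\alpha(\mu),J_\tau^{\alpha'}(\nu)\big)\le W_2^2(\mu,\nu)+\frac{d\,\tau}{2}(\alpha-\alpha')^2 .
\]
\end{theorem}

With $\mu=\nu$ and $\alpha'=0$, this is the distance-type condition with $\epsilon_n=\alpha_n\sqrt{d\tau_n/2}$. No regularity of the input is required, and the constant does not depend on $F$. Moreover, the inequality has no cross term, so the errors only need to be \emph{square} summable.

\begin{theorem}[Convergence for square-summable errors]\label{thm:intro2}
Let $\mu_{n+1}=J_{\tau_n}^{\alpha_n}(\mu_n)$ and $\nu_{n+1}=J_{\tau_n}(\nu_n)$, with $\mu_0=\nu_0$. Then
\[
W_2^2(\mu_n,\nu_n)\le\frac d2\sum_{k<n}\tau_k\alpha_k^2 .
\]
If $e^{-F}$ is integrable, $\sum_n\tau_n=\infty$ and $\sum_n\tau_n\alpha_n^2<\infty$, then $\mu_n$ converges to the minimizer of $\cG$ in $W_p$ for every $p\in[1,2)$.
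\end{theorem}

The same holds for the proximal-gradient algorithm (Theorem~\ref{thm:schemes}).

Convergence of the entropic scheme to the gradient flow was first proved in \cite{CDPS}, without a rate. For fixed $\alpha$ and $\tau\to0$, the regularization adds linear diffusion to the limit equation \cite{BHS}. The closest quantitative result is due to Baradat and Cherf \cite{BC}, who bound the distance between the two schemes by a term of order $\sqrt\tau+\sqrt\alpha$. Cherf, Coudreuse, Farinelli, Di Marino, Naldi and Santambrogio \cite{CCFDNS} proved that $J_\tau$ is nonexpansive, which removes the term $\sqrt\tau$. The case $\alpha=\alpha'=0$ of Theorem~\ref{thm:intro1} is an instance of their result. The estimates of \cite{BC,CCFDNS} cover more functionals than ours. Passing from $\sqrt\alpha$ to $\alpha$ uses the entropy in \eqref{eq:free}, and is impossible for $\cG=0$.

\subsection{A linearly convergent solver}

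Suppose now that the input is a cloud of particles. The entropic step is then determined by one dual variable per particle. We decrease $\alpha$ geometrically and make a single undamped Newton step for each value. Each Newton step solves a linear system whose matrix is a graph Laplacian plus a positive diagonal.

\begin{theorem}[Linear convergence of the inner solver]\label{thm:intro3}
Let $\mu=\sum_{i=1}^Na_i\delta_{x_i}$, $\Lambda=1+\log(1/\min_ia_i)$ and $D=\max_{i,j}\|x_i-x_j\|$. For every $\epsilon>0$, the algorithm of Section~\ref{sec:algo} returns a density $\hat\rho$ with
\[
W_2\big(\hat\rho,J_\tau(\mu)\big)\le\epsilon\qquad\text{and}\qquad\Err_\mu(\hat\rho)\le\frac{\epsilon^2}{2\tau}
\]
after at most
\begin{equation}\label{eq:count}
C\,\Lambda^{5/2}\sqrt{d+\Lambda}\;\log\Big(2+\frac{d\tau}{\epsilon^2}\Big)+C\log\Big(2+\frac D\epsilon\Big)
\end{equation}
Newton steps, where $C$ is a universal constant.
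\end{theorem}

For equal masses $\Lambda=1+\log N$. The particles may be arbitrarily close to each other, and $F$ need not be smooth or strongly convex. The theorem counts Newton steps in exact arithmetic. It does not count the cost of the integrals that form each linear system.

JKO steps from particle clouds are semi-discrete transport problems \cite{LMSS}. For semi-discrete transport, Kitagawa, M\'erigot and Thibert \cite{KMT} proved global linear convergence of a damped Newton method, at a rate that depends on the configuration. Decreasing the regularization gradually is a standard strategy \cite{Schmitzer}. The resulting path of dual variables was studied in \cite{Delalande,NOP}; the bounds in \cite{Delalande} depend on the number and the separation of the points. Gallou\"et, Giton and Kobeissi \cite{GGK} solve semi-discrete JKO steps by stochastic gradient descent under a separation assumption. Their budget is polynomial in $N$ and, unlike ours, includes the cost of integration. We know of no earlier iteration bound for \eqref{eq:jko} that is polylogarithmic in both $N$ and $1/\epsilon$.

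\subsection{Contributions and structure of the paper}

Both results come from one observation. The mass $m_i$ assigned to a particle is a log-concave function of the dual variables, while the total mass $\sum_im_i$ is convex. This bounds the total concavity of the functions $\log m_i$ in terms of their first derivatives, and plays the role of a $W^{2,2}$ estimate for the linearized problem. We use it in two ways.
\begin{itemize}
\item A local form of Pr\'ekopa's theorem shows that this concavity controls the response of the step to changes of the input and of $\alpha$ simultaneously. This gives Theorems~\ref{thm:intro1} and~\ref{thm:intro2}.
\item A decomposition by obstacle problems turns the $L^2$ estimate into an $L^1$ estimate, at the price of a factor $\Lambda$. By duality, this bounds the speed of the dual path and the nonlinearity of the Newton equation in the maximum norm. This gives Theorem~\ref{thm:intro3}.
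\end{itemize}
Section~\ref{sec:prelim} defines the entropic step and collects facts on log-concave densities. Section~\ref{sec:entropic} treats the entropic schemes, and Section~\ref{sec:newton} treats the Newton solver.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\cG$ is given by \eqref{eq:free}, with $\Ent=+\infty$ on measures that are not absolutely continuous, and we assume:
\begin{itemize}
\item[\textbf{(A)}] $F:\R^d\to(-\infty,+\infty]$ is lower semicontinuous, its domain has nonempty interior, and $F-\frac\lambda2\|\cdot\|^2$ is convex for some $\lambda\ge0$.
\end{itemize}
Then $\cG$ is proper, lower semicontinuous and convex along generalized geodesics \cite[Section 9.3]{AGS}. Unless stated otherwise, $C$ denotes a universal constant.

\begin{defi}[Entropic step]\label{def:step}
Let $\alpha\ge0$. For $\gamma\in\cP_2(\R^d\times\R^d)$ with first marginal $\mu$, second marginal $\rho$ and disintegration $\gamma=\mu\otimes\gamma_x$, set
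\[
\cF_\alpha(\gamma)=\frac1{2\tau}\int\|x-y\|^2\dd\gamma+\cG(\rho)+\alpha\int\Ent(\gamma_x)\dd\mu(x),
\]
where the last term is absent if $\alpha=0$. We denote by $J_\tau^\alpha(\mu)$ the second marginal of a minimizer of $\cF_\alpha$ among plans with first marginal $\mu$.
\end{defi}

If $\Ent(\mu)<\infty$, the last term equals $\alpha\Ent(\gamma)$ up to a constant, so this is the step of \cite{Peyre,CDPS}. The conditional form also makes sense for singular inputs.

\begin{lemma}\label{lem:stability}
The measure $J_\tau^\alpha(\mu)$ exists and is unique. Let $\mu_k\to\mu$ in $W_2$ and $\alpha_k\to\alpha$. Suppose that $\alpha_k=\alpha$ for all $k$, or that $\mu$ has finite support. Then the minimum values converge, and $J_\tau^{\alpha_k}(\mu_k)\to J_\tau^\alpha(\mu)$ narrowly.
\end{lemma}

\begin{proof}
Let $\mathfrak m=e^{-\|y\|-c_d}\dd y$ be a probability measure. Then
\[
\cF_\alpha(\gamma)=\int c_\alpha\dd\gamma+\KL(\rho\,|\,\mathfrak m)+\alpha\KL(\gamma\,|\,\mu\otimes\mathfrak m),
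\]
where $c_\alpha(x,y)=\frac1{2\tau}\|x-y\|^2+F(y)-(1+\alpha)(\|y\|+c_d)$. This cost is lower semicontinuous. Since $F$ has an affine minorant, $c_\alpha\ge\|y\|^2/(8\tau)-K(1+\|x\|^2)$, with $K$ locally uniform in $\alpha$. Relative entropy is nonnegative and jointly lower semicontinuous. Hence plans $\gamma_k$ with first marginals $\mu_k$ and bounded values $\cF_{\alpha_k}(\gamma_k)$ have bounded second moments, and $\cF_\alpha(\gamma)\le\liminf_k\cF_{\alpha_k}(\gamma_k)$ whenever $\gamma_k\to\gamma$ narrowly. In particular minimizers exist. Their second marginal is unique, because $\cF_\alpha$ is convex and $\Ent$ is strictly convex.

Let $(X,Y)$ be distributed as a minimizer $\gamma$ for $(\mu,\alpha)$. Couple $X_k\sim\mu_k$ optimally with $X$, conditionally independently of $Y$. Replacing $X$ by $X_k$ preserves $\rho$ and changes the transport cost by $o(1)$. By the data processing inequality, it does not increase the second relative entropy. That entropy is finite if $\alpha>0$ or if $\mu$ has finite support, and is absent in the remaining case. So the minimum values converge, and every limit point of minimizers is a minimizer.
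\end{proof}

\paragraph{Finitely supported inputs.}
Let $\mu=\sum_{i=1}^Na_i\delta_{x_i}$ with $a_i>0$. The points need not be distinct. Let $\alpha>0$, and put
\[
\beta=\frac1{1+\alpha},\qquad \kappa=\frac{\beta(1+\lambda\tau)}\tau,\qquad V_i(y)=\frac{\|x_i-y\|^2}{2\tau}+F(y).
\]
For $\theta\in\R^N$ define
\[
\pi_i(y)=\frac{\exp\big(\frac1\alpha(\theta_i-\frac1{2\tau}\|x_i-y\|^2)\big)}{\sum_j\exp\big(\frac1\alpha(\theta_j-\frac1{2\tau}\|x_j-y\|^2)\big)},
\qquad \gamma_i=\big(\pi_i\,e^{\theta_i-V_i}\big)^\beta,\qquad\rho=\sum_i\gamma_i ,
\]
and let $m_i(\theta,\alpha)=\int\gamma_i$ and $Z=\sum_im_i$. For fixed $y$, the number $\gamma_i$ is proportional to $e^{(\theta_i-V_i)/\alpha}$. Hence, on the domain of $F$,
\begin{equation}\label{eq:gibbs}
\gamma_i=\pi_i\rho,\qquad \alpha\log\gamma_i+\log\rho=\theta_i-V_i .
\end{equation}
The function $-\log\pi_i$ is the logarithm of a sum of exponentials of affine functions of $(\theta,y)$. Therefore
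\begin{equation}\label{eq:convex}
(\theta,y)\longmapsto-\log\gamma_i-\frac\kappa2\|y\|^2\quad\text{is convex.}
\end{equation}
All derivatives of $\gamma_i$ in $(\theta,x,\alpha)$ are bounded, locally uniformly in these parameters, by Gaussian functions of $y$. We may thus differentiate under the integral sign.

Let $(I,Y)$ be a random pair with law $\gamma_i(y)\dd y/Z$. We write $\E_i$ and $\Cov_i$ for expectation and covariance given $I=i$. For $f\in\R^N$ put
\[
\bar f(y)=\sum_j\pi_j(y)f_j,\qquad (Pf)_i=\E_i\bar f(Y),\qquad A=\frac1\alpha(\mathrm{Id}-\beta P).
\]
The scalar product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ on $\R^N$ refer to the probability weights $m_i/Z$, while a dot denotes the Euclidean product. The matrix $P$ is stochastic and self-adjoint. So $A$ is self-adjoint and positive definite, its off-diagonal entries are nonpositive, and $A\mathbf 1=\beta\mathbf 1$. Differentiation in $\theta$ gives
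\begin{equation}\label{eq:first}
\begin{aligned}
\sigma^f_i:=D_\theta\log\gamma_i[f]&=\frac{f_i-\beta\bar f}\alpha, &\qquad D_\theta\log m[f]&=Af,\\
D_\theta\log\rho[f]&=\beta\bar f, & \nabla_\theta Z&=\beta m .
\end{aligned}
\end{equation}
In particular $|\sigma^f|\le2\|f\|_\infty/\alpha$. The Jacobian
\[
\sL:=D_\theta m=\operatorname{diag}(m)A,\qquad \sL_{ij}=\frac1\alpha\Big(m_i\delta_{ij}-\beta\int\pi_i\pi_j\rho\Big),
\]
is the Hessian of $(1+\alpha)Z$ and is positive definite. We will also use the self-adjoint operator
\[
\cQ\psi=\alpha\psi+\E[\psi\,|\,Y]
\]
on square-integrable functions of $(I,Y)$. If $\psi$ is a derivative of $\log\gamma$ with respect to a parameter, then $\E[\psi\,|\,Y]$ is the corresponding derivative of $\log\rho$. Thus $\cQ$ appears whenever \eqref{eq:gibbs} is differentiated.

\begin{lemma}\label{lem:dual}
There is a unique $\theta^\alpha$ with $m(\theta^\alpha,\alpha)=a$, and it depends smoothly on $(x_1,\dots,x_N,\alpha)$. The corresponding plan $\gamma^\alpha=\sum_i\delta_{x_i}\otimes\gamma_i$ minimizes $\cF_\alpha$, so that $\rho=J_\tau^\alpha(\mu)$.
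\end{lemma}

\begin{proof}
The function $(1+\alpha)Z-a\cdot\theta$ is strictly convex. It is coercive because $\rho\ge e^{\beta(\theta_i-V_i)}$ for every $i$. Its minimizer is $\theta^\alpha$, which is smooth by the implicit function theorem. If $x_i=x_j$, then $\gamma_i/a_i=\gamma_j/a_j$, so $\gamma_i/a_i$ is the conditional law at $x_i$. For any competitor $\tilde\gamma$ with finite value, substituting \eqref{eq:gibbs} for $V_i$ gives
\[
\cF_\alpha(\tilde\gamma)=\sum_ia_i(\theta^\alpha_i-\alpha\log a_i)+\alpha\KL(\tilde\gamma\,|\,\gamma^\alpha)+\KL(\tilde\rho\,|\,\rho).\qedhere
\]
\end{proof}

\begin{remark}[Reduction to smooth potentials]\label{rem:smooth}
Mollifying Moreau envelopes of $F-\frac\lambda2\|\cdot\|^2$ gives smooth finite potentials $F_k\to F$ pointwise. They satisfy (A) with the same $\lambda$ and have a common affine minorant. By dominated convergence, $m$, its derivatives in $(\theta,\alpha)$, and the integrals $\int\gamma_i\log\gamma_i$ converge at every $(\theta,\alpha)$. Since $\theta^\alpha$ is the unique minimizer of a coercive convex function, it converges too. Hence $J_\tau^\alpha(\mu)$ converges in $L^1$.
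\end{remark}

\paragraph{Log-concave densities.}
Let $Y$ have a log-concave density $\nu$ on $\R^d$, and let $\iota=\log\nu(Y)-\E\log\nu(Y)$. Then
\begin{equation}\label{eq:varent}
\E\iota^2\le d,\qquad(\E|\iota|^q)^{1/q}\le C\sqrt{q(d+q)}\quad\text{for }q\ge2 .
\end{equation}
The first inequality is the varentropy bound, see \cite{FMW}. Applied to the normalization of $\nu^{1+t}$, it bounds the second derivative of $t\mapsto\log\E e^{t\iota}$ by $d/(1+t)^2$. So $\E e^{t\iota}\le e^{2dt^2}$ for $|t|\le\frac12$, which gives the second inequality.

The next lemma is a local form of Pr\'ekopa's theorem. The identity in its proof goes back to Ball, Barthe and Naor \cite{BBN}.

\begin{lemma}\label{lem:local}
Let $\Phi(s,y)$ be smooth on $\R\times\R^d$, with $\partial_s\Phi$ and $\partial_s^2\Phi$ bounded and $\Phi(0,\cdot)$ strongly convex. Suppose that, for some $\kappa>0$ and some bounded vector field $G$,
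\[
D^2\Phi(0,y)[(1,z),(1,z)]\ge\kappa\|z\|^2-2z\cdot G(y)\qquad\text{for all }y,z\in\R^d .
\]
Let $\nu_s$ be the probability density proportional to $e^{-\Phi(s,\cdot)}$, and put
\[
\nu=\nu_0,\qquad\sigma=\partial_s\log\nu_s|_{s=0},\qquad H=-\partial_s^2\log\int e^{-\Phi(s,y)}\dd y\,\Big|_{s=0}.
\]
Then there are a vector field $\xi$ and a function $\zeta$, both in $L^2(\nu)$, such that:
\begin{itemize}
\item[(i)] $\E_\nu[\sigma g]=\E_\nu[\xi\cdot\nabla g]$ for every smooth Lipschitz $g$;
\item[(ii)] $\E_\nu[\sigma\,\chi(\log\nu)]=-\E_\nu[\zeta\,\chi^\sharp(\log\nu)]$ for every Lipschitz $\chi:\R\to\R$, where $\chi^\sharp(r)=\int_0^\infty\chi'(r-t)e^{-t}\dd t$;
\item[(iii)] $\kappa\,\E_\nu\|\xi\|^2+\frac1d\,\E_\nu\zeta^2\le H+2\,\E_\nu[\xi\cdot G]$.
\end{itemize}
\end{lemma}

\begin{proof}
All derivatives of $\Phi$ are taken at $s=0$. Let $\mathcal Lu=\Delta u-\nabla_y\Phi\cdot\nabla u$. For $u\in C_c^\infty(\R^d)$, integration by parts gives
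\[
\E_\nu(\mathcal Lu)^2=\E_\nu\|D^2u\|_{\rm HS}^2+\E_\nu D_y^2\Phi[\nabla u,\nabla u],\qquad
\E_\nu[\sigma\mathcal Lu]=\E_\nu[\nabla_y\partial_s\Phi\cdot\nabla u].
\]
Since $H=\E_\nu\partial_s^2\Phi-\E_\nu\sigma^2$, it follows that
\begin{equation}\label{eq:bbn}
\begin{aligned}
H+\E_\nu(\sigma+\mathcal Lu)^2&=\E_\nu\|D^2u\|_{\rm HS}^2+\E_\nu D^2\Phi[(1,\nabla u),(1,\nabla u)]\\
&\ge\tfrac1d\E_\nu(\Delta u)^2+\kappa\E_\nu\|\nabla u\|^2-2\E_\nu[\nabla u\cdot G].
\end{aligned}
\end{equation}
The functions $\mathcal Lu$ are dense among the mean-zero functions of $L^2(\nu)$ \cite{CFM}. Indeed, a function $w$ orthogonal to all of them is smooth and solves $\mathcal Lw=0$. Then $\E_\nu\|\nabla(\eta w)\|^2=\E_\nu[w^2\|\nabla\eta\|^2]$ for every cutoff $\eta$, so $w$ is constant.

Choose $u_k$ with $-\mathcal Lu_k\to\sigma$. By \eqref{eq:bbn}, the pair $(\nabla u_k,\Delta u_k)$ is bounded in $L^2(\nu)$. Let $(\xi,\zeta)$ be a weak limit point. Then (iii) follows by lower semicontinuity, and (i) follows from $-\E_\nu[g\mathcal Lu_k]=\E_\nu[\nabla u_k\cdot\nabla g]$. Finally, $\nu\nabla\big(\chi(\log\nu)\big)=\nabla\big(\nu\chi^\sharp(\log\nu)\big)$. Hence $\E_\nu[\chi(\log\nu)\mathcal Lu_k]=\E_\nu[\chi^\sharp(\log\nu)\Delta u_k]$, which gives (ii).
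\end{proof}

\section{Entropic JKO}\label{sec:entropic}

\subsection{Distance-type error}

The following statement contains Theorem~\ref{thm:intro1}.

\begin{theorem}\label{thm:main}
Assume (A). For all $\mu,\nu\in\cP_2(\R^d)$, $\tau>0$ and $\alpha,\alpha'\ge0$,
\begin{equation}\label{eq:main}
W_2^2\big(J_\tau^\alpha(\mu),J_\tau^{\alpha'}(\nu)\big)\le\frac{W_2^2(\mu,\nu)}{(1+\lambda\tau)^2}+\frac{2d\tau}{1+\lambda\tau}\Big(\sqrt{1+\alpha}-\sqrt{1+\alpha'}\Big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
The distance $W_2$ is narrowly lower semicontinuous. By Lemma~\ref{lem:stability} we may therefore assume first that $\mu$ and $\nu$ have finite support, and then that $\alpha,\alpha'>0$. By Remark~\ref{rem:smooth} we may assume that $F$ is smooth.

Let $\sum_ia_i\delta_{(x_i(0),x_i(1))}$ be an optimal plan between $\mu$ and $\nu$. For $t\in[0,1]$, let $x_i(t)$ and $\sqrt{1+\alpha(t)}$ be affine, with $\alpha(t)$ running from $\alpha$ to $\alpha'$. Lemma~\ref{lem:dual} provides $\theta$, $\gamma$ and $\rho$ depending smoothly on $t$. Fix $t$, write a dot for $\partial_t$, and let $\psi=\dot\gamma/\gamma$. The masses are constant, and \eqref{eq:gibbs} holds for all $t$. Hence
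\begin{equation}\label{eq:psi}
\E[\psi\,|\,I]=0,\qquad \cQ\psi=\dot\theta_I+\frac1\tau\,\dot x_I\cdot(Y-x_I)-\dot\alpha\log\gamma_I(Y).
\end{equation}

\emph{The adjoint variation.} Let $g\in C_c^\infty(\R^d)$. Define $f\in\R^N$ by $(Af)_i=\E_ig(Y)$, and set $\sigma=g(Y)-\sigma^f$. By \eqref{eq:first},
\[
\E[\sigma\,|\,I]=0,\qquad\E[\sigma\,|\,Y]=g-\beta\bar f,\qquad\cQ\sigma=(1+\alpha)g(Y)-f_I .
\]
Therefore
\begin{equation}\label{eq:adjoint}
\int g\,\dot\rho=\E[\psi g]=\beta\,\E[\psi\,\cQ\sigma]=\beta\,\E[\sigma\,\cQ\psi].
\end{equation}
For each $i$, apply Lemma~\ref{lem:local} to
\[
\Phi_i(s,y)=-\log\gamma_i(\theta-sf;y)-s\,g(y).
\]
By \eqref{eq:convex}, its hypothesis holds with $G=\nabla g$. The mass $M_i(s)=\int e^{-\Phi_i(s,\cdot)}$ satisfies $M_i(0)=a_i$ and $M_i'(0)=a_i\E_i\sigma=0$. So the function $\sigma$ of the lemma is $\sigma(i,\cdot)$, and $H_i=-M_i''(0)/a_i$. We regard the resulting $\xi$ and $\zeta$ as functions of $(I,Y)$. Insert \eqref{eq:psi} in \eqref{eq:adjoint}, and use (i) for linear functions and (ii) for $\chi(r)=r$. This gives
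\begin{equation}\label{eq:response}
\int g\,\dot\rho=\frac\beta\tau\,\E[\dot x_I\cdot\xi]+\beta\dot\alpha\,\E\zeta .
\end{equation}

\emph{The total concavity.} We have $\sum_iM_i(s)=\int\rho(\theta-sf;y)e^{sg(y)}\dd y$. Moreover, $D_\theta^2Z[f,f]=\beta\langle f,Af\rangle=\beta\E[g\bar f]$. Hence
\[
-\sum_ia_iH_i=\E g^2-2\beta\E[g\bar f]+D_\theta^2Z[f,f]=\E[g(g-\beta\bar f)]=\E[g\sigma]=\E[\xi\cdot\nabla g].
\]
Summing (iii) over $i$ now yields
\[
\kappa\E\|\xi\|^2+\frac1d\E\zeta^2\le\E[\xi\cdot\nabla g]\le\frac\kappa2\E\|\xi\|^2+\frac1{2\kappa}\E\|\nabla g\|^2 ,
\]
and so $\kappa^2\E\|\xi\|^2+\frac{2\kappa}d\E\zeta^2\le\E\|\nabla g\|^2$. By \eqref{eq:response} and the Cauchy--Schwarz inequality,
\[
\Big|\int g\,\dot\rho\Big|^2\le\Big(\frac{\beta^2}{\tau^2\kappa^2}\sum_ia_i\|\dot x_i\|^2+\frac{d\beta^2\dot\alpha^2}{2\kappa}\Big)\int\|\nabla g\|^2\rho .
\]
Here $\beta\dot\alpha^2=4\big(\partial_t\sqrt{1+\alpha(t)}\big)^2$. Thus the bracket is independent of $t$ and equals the right-hand side of \eqref{eq:main}, which we call $\ell^2$. By the Riesz representation theorem, $\rho$ solves the continuity equation with a velocity of norm at most $\ell$ in $L^2(\rho\dd y\dd t)$. By \cite[Theorem 8.3.1]{AGS}, its endpoints are at distance at most $\ell$.
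\end{proof}

\begin{remark}[Optimality]
For $F=0$, the measure $J_\tau^\alpha(\delta_0)$ is the centered Gaussian with covariance $(1+\alpha)\tau\,\mathrm{Id}$. For $\mu=\nu=\delta_0$, the left-hand side of \eqref{eq:main} is therefore $d\tau(\sqrt{1+\alpha}-\sqrt{1+\alpha'})^2$. So, for $\lambda=0$, the error term is optimal up to the factor $2$, for all $d$, $\tau$, $\alpha$ and $\alpha'$.
\end{remark}

We now iterate \eqref{eq:main}. Let $J^\alpha_{\tau,\Ent}$ denote the entropic step for the zero potential.

\begin{theorem}\label{thm:schemes}
Assume (A), and let $S_\tau^\alpha$ be one of the following maps:
\begin{itemize}
\item[(a)] $S_\tau^\alpha=J_\tau^\alpha$;
\item[(b)] $S_\tau^\alpha=J_{\tau,\Ent}^\alpha\circ(\mathrm{Id}-\tau\nabla F)_\#$, where $F$ is finite, $\nabla F$ is $L$-Lipschitz and $\sup_n\tau_n<1/L$.
\end{itemize}
Let $\mu_{n+1}=S_{\tau_n}^{\alpha_n}(\mu_n)$ and $\nu_{n+1}=S_{\tau_n}^0(\nu_n)$, with $\mu_0=\nu_0\in\cP_2(\R^d)$.
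\begin{enumerate}
\item We have $W_2^2(\mu_n,\nu_n)\le\frac d2\sum_{k<n}\tau_k\alpha_k^2$.
\item In case (a), if $\lambda>0$ and $\alpha_n\le\alpha$ for all $n$, then $\sup_nW_2^2(\mu_n,\nu_n)\le d\alpha^2/(2\lambda)$.
\item If $e^{-F}$ is integrable, $\sum_n\tau_n=\infty$ and $\sum_n\tau_n\alpha_n^2<\infty$, then $W_p(\mu_n,\mu^*)\to0$ for all $p\in[1,2)$, where $\mu^*\propto e^{-F}$ is the minimizer of $\cG$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_n=W_2^2(\mu_n,\nu_n)$. The map $\mathrm{Id}-\tau_n\nabla F$ in (b) is nonexpansive. So in both cases Theorem~\ref{thm:main} gives $E_{n+1}\le E_n+\frac d2\tau_n\alpha_n^2$, which proves point 1. In case (a) it also gives $(1+\lambda\tau_n)E_{n+1}\le E_n+\frac d2\tau_n\alpha_n^2$, and point 2 follows by induction.

For point 3, start the exact scheme from $\mu_k$ at step $k$. It converges to $\mu^*$ in $W_p$, by \cite[Theorems 3.3 and 4.6]{DNV} with zero errors. Point 1 then gives $\limsup_nW_p^2(\mu_n,\mu^*)\le\frac d2\sum_{j\ge k}\tau_j\alpha_j^2$. Let $k\to\infty$.
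\end{proof}

\subsection{Variational-type error}

We return to a finitely supported input. At any $(\theta,\alpha)$, put
\[
h_i=\E_i\log\gamma_i(Y),\qquad\iota=\log\gamma_I(Y)-h_I .
\]
By \eqref{eq:convex}, the bounds \eqref{eq:varent} hold for $\iota$ conditionally on $I$. From now on the points $x_i$ are fixed, and a dot denotes the derivative along the path $\alpha\mapsto(\theta^\alpha,\alpha)$. As in \eqref{eq:psi}, the function $\psi=\dot\gamma/\gamma$ satisfies
\begin{equation}\label{eq:psi2}
\E[\psi\,|\,I]=0,\qquad\cQ\psi=(\dot\theta^\alpha-h)_I-\iota .
\end{equation}

\begin{lemma}\label{lem:variational}
For finitely supported $\mu$ and $\alpha>0$,
\[
\Err_\mu\big(J_\tau^\alpha(\mu)\big)\le\cF_0(\gamma^\alpha)-\min\cF_0\le d\,\alpha .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\gamma^\alpha$ couples $\mu$ with $J_\tau^\alpha(\mu)$. By \eqref{eq:psi2} and \eqref{eq:varent},
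\[
\alpha\E\psi^2\le\E[\psi\cQ\psi]=-\E[\psi\iota]\le(d\,\E\psi^2)^{1/2}.
\]
Let $\Psi=\sum_ia_i\Ent(\gamma_i/a_i)$. Then $\dot\Psi=\E[\psi\iota]\in[-d/\alpha,0]$, so $\alpha\Psi\to0$ as $\alpha\to0$. By Lemma~\ref{lem:stability}, $\cF_0(\gamma^\alpha)=\min\cF_\alpha-\alpha\Psi$ tends to $\min\cF_0$. By \eqref{eq:gibbs}, its derivative is $\E[\psi(V_I+\log\rho)]=-\alpha\E[\psi\iota]\le d$.
\end{proof}

\section{A linearly convergent Newton solver}\label{sec:newton}

In this section $\mu=\sum_ia_i\delta_{x_i}$ is fixed, and $\Lambda$ and $D$ are as in Theorem~\ref{thm:intro3}. At a general point $(\theta,\alpha)$ we put $\Lambda_\theta=1+\log(Z/\min_im_i)$. This equals $\Lambda$ at $\theta=\theta^\alpha$.

\subsection{Estimates in the maximum norm}

The first lemma is of Calder\'on--Zygmund type. Its proof replaces stopping cubes by obstacle problems, that is, by partial balayage \cite{GS}, and so uses no geometry of the particles. This replacement is not our idea. We recall it from work of Ouyang, Spector and Stockdale on dimension-free weak-type bounds for Riesz transforms.

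\begin{lemma}\label{lem:CZ}
Let $S$ be a linear map on $\R^N$ and $R>0$. Suppose that
\begin{itemize}
\item[(a)] $\|Sf\|_2\le R\|Af\|_2$ for all $f$;
\item[(b)] $|(Sw)_i|\le R\,|(Aw)_i|$ whenever $w\ge0$ and $w_i=0$.
\end{itemize}
Then $\|Sf\|_1\le11R\Lambda_\theta\|Af\|_1$ for all $f$.
\end{lemma}

\begin{proof}
By linearity we may assume that $\phi:=Af$ is nonnegative with $\|\phi\|_1=1$. For $t>0$, let $w^t$ minimize $\frac12\langle w,Aw\rangle-\langle\phi-t\mathbf1,w\rangle$ over $w\ge0$, and put $\phi^t=\phi-Aw^t$. The optimality conditions say that $\phi^t\le t$, with equality on $E_t=\{w^t>0\}$. Outside $E_t$ we have $Aw^t\le0$, because the off-diagonal entries of $A$ are nonpositive. Hence $0\le\phi^t\le t$ everywhere. Since $A\mathbf 1=\beta\mathbf 1$, we also have $\|\phi^t\|_1=1-\beta\|w^t\|_1\le1$. Consequently
\[
\|\mathbf 1_{E_t}\|_1\le1/t,\qquad\|\phi^t\|_2^2\le t,\qquad\|Aw^t\|_1\le2 .
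\]
Moreover $w^t=0$ for $t\ge Z/\min_im_i$, since then $t\ge\max_i\phi_i$. Therefore
\[
f=A^{-1}\phi^1+\sum_{t=1,2,4,\dots}(w^t-w^{2t}),
\]
and the sum has at most $1+\log_2(Z/\min_im_i)$ nonzero terms.

By (a), $\|SA^{-1}\phi^1\|_1\le R$. Fix $t$, and note that $A(w^t-w^{2t})=\phi^{2t}-\phi^t$. On $E_t\cup E_{2t}$, the Cauchy--Schwarz inequality and (a) bound the $L^1$ norm of $S(w^t-w^{2t})$ by
\[
\sqrt{3/(2t)}\;R\,\big(\sqrt t+\sqrt{2t}\big)\le3R .
\]
On the complement, (b) applied to $w^t$ and to $w^{2t}$ bounds it by $4R$. The total is at most $R\big(8+7\log_2(Z/\min_im_i)\big)\le11R\Lambda_\theta$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Assume (A). At every $(\theta,\alpha)\in\R^N\times(0,\infty)$, and for all $v,v'\in\R^N$,
\begin{align}
\big\|\sL^{-1}D_\theta^2m[v,v']\big\|_\infty&\le\frac{46\Lambda_\theta}\alpha\,\|v\|_\infty\|v'\|_\infty,\label{eq:third}\\
\big\|\sL^{-1}\partial_\alpha m+h\big\|_\infty&\le C\Lambda_\theta^{3/2}\sqrt{d+\Lambda_\theta}.\label{eq:speed}
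\end{align}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:smooth} we may assume that $F$ is smooth. Consider the symmetric forms $H_i=-D_\theta^2\log m_i$. By \eqref{eq:first},
\begin{equation}\label{eq:second}
D_\theta^2m_i[v,f]=m_i\big((Av)_i(Af)_i-H_i[v,f]\big).
\end{equation}
The function $Z=\sum_im_i$ is convex. Summing \eqref{eq:second} with $v=f$ thus gives the basic estimate
\begin{equation}\label{eq:W22}
\sum_i\frac{m_i}Z\,H_i[f,f]\le\|Af\|_2^2 .
\end{equation}
Next apply Lemma~\ref{lem:local} to $-\log\gamma_i(\theta+sf;y)$, with $G=0$. It shows that $H_i$ is positive semidefinite and that, for every Lipschitz $\chi$,
\begin{equation}\label{eq:cov}
\big|\Cov_i\big(\sigma^f,\chi(\iota)\big)\big|\le\sqrt{d\,H_i[f,f]}\;\big(\E_i\,\chi^\sharp(\iota)^2\big)^{1/2}.
\end{equation}
We also note that
\begin{equation}\label{eq:offsupport}
|(Aw)_i|=\frac\beta\alpha\,\E_i\bar w\qquad\text{if }w\ge0\text{ and }w_i=0 .
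\end{equation}

\emph{Proof of \eqref{eq:third}.} A second differentiation of \eqref{eq:first} gives
\[
H_i[v,f]=\frac\beta{\alpha^2}\,\E_i\Big[\sum_j\pi_j(v_j-\bar v)f_j\Big]-\frac{\beta^2}{\alpha^2}\Cov_i(\bar v,\bar f).
\]
In particular $H_i[v,v]\le\|v\|_\infty^2/\alpha^2$. Consider the map $(Sf)_i=H_i[v,f]$, and let $R=4\|v\|_\infty/\alpha$. Condition (a) of Lemma~\ref{lem:CZ} follows from the Cauchy--Schwarz inequality for $H_i$ and from \eqref{eq:W22}. If $w\ge0$, each of the two terms of $H_i[v,w]$ has modulus at most $2\beta\alpha^{-2}\|v\|_\infty\E_i\bar w$. With \eqref{eq:offsupport}, this gives (b). The lemma, \eqref{eq:second} and $\|Av\|_\infty\le2\|v\|_\infty/\alpha$ now yield
\[
\sum_i\big|D_\theta^2m_i[v,f]\big|\le\frac{46\Lambda_\theta}\alpha\,\|v\|_\infty\sum_i|(\sL f)_i| .
\]
Since $m$ is a gradient, $f\cdot D_\theta^2m[v,v']=v'\cdot D_\theta^2m[v,f]$. Choosing $f$ so that $\sL f$ is a coordinate vector proves \eqref{eq:third}.

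\emph{Proof of \eqref{eq:speed}.} Let $\omega=\partial_\alpha\log\gamma$ at fixed $\theta$. Differentiating \eqref{eq:gibbs} gives $\cQ\omega=-\log\gamma_I(Y)$ and $\cQ\sigma^f=f_I$. Since $\cQ$ is self-adjoint,
\[
f\cdot\partial_\alpha m=Z\,\E[\omega f_I]=-Z\,\E[\sigma^f\log\gamma_I(Y)]=-h\cdot\sL f-\sum_im_i(Sf)_i ,
\]
where now $(Sf)_i=\Cov_i(\sigma^f,\iota)$. As before, it suffices to prove
\begin{equation}\label{eq:goal}
\|Sf\|_1\le C\Lambda_\theta T\,\|Af\|_1,\qquad T:=C_1\sqrt{\Lambda_\theta(d+\Lambda_\theta)},
\end{equation}
for a large universal constant $C_1$. Let $\chi_1(r)=\max(-T,\min(r,T))$ and $\chi_2(r)=r-\chi_1(r)$. Then $S=S_1+S_2$, where $(S_kf)_i=\Cov_i(\sigma^f,\chi_k(\iota))$.

Since $|\chi_1^\sharp|\le1$, \eqref{eq:cov} and \eqref{eq:W22} give $\|S_1f\|_2\le\sqrt d\,\|Af\|_2$. If $w\ge0$ and $w_i=0$, then \eqref{eq:offsupport} gives
\[
|(S_1w)_i|=\frac\beta\alpha\big|\Cov_i(\bar w,\chi_1(\iota))\big|\le2T\,|(Aw)_i| .
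\]
Lemma~\ref{lem:CZ} with $R=2T$ proves \eqref{eq:goal} for $S_1$.

For the remainder, $0\le\chi_2^\sharp(r)\le\mathbf 1_{\{|r|>T/2\}}+e^{-T/2}$. Apply Markov's inequality and \eqref{eq:varent} with $q=2\Lambda_\theta$. If $C_1$ is large, we get $\E_i\chi_2^\sharp(\iota)^2\le e^{-\Lambda_\theta}$. Every vector $\phi$ satisfies $\|\phi\|_2^2\le\|\phi\|_\infty\|\phi\|_1\le e^{\Lambda_\theta}\|\phi\|_1^2$. So \eqref{eq:cov} and \eqref{eq:W22} give
\[
\|S_2f\|_1\le\|S_2f\|_2\le\sqrt d\,e^{-\Lambda_\theta/2}\|Af\|_2\le\sqrt d\,\|Af\|_1 .\qedhere
\]
\end{proof}

\subsection{The algorithm}\label{sec:algo}

Define the Newton map and a radius by
\[
\mathcal N_\alpha(\theta)=\theta+\sL(\theta,\alpha)^{-1}\big(a-m(\theta,\alpha)\big),\qquad r(\alpha)=\frac\alpha{300\Lambda}.
\]
Estimate \eqref{eq:third} is an affine covariant Lipschitz condition in the sense of \cite{Deuflhard}, and it has the usual consequence.

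\begin{lemma}\label{lem:newton}
If $\|\theta-\theta^\alpha\|_\infty\le r(\alpha)$, then $\|\mathcal N_\alpha(\theta)-\theta^\alpha\|_\infty\le\frac12\|\theta-\theta^\alpha\|_\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:first},
\begin{equation}\label{eq:masses}
\|\log m(\theta,\alpha)-\log a\|_\infty\le\frac2\alpha\|\theta-\theta^\alpha\|_\infty .
\end{equation}
Thus $\Lambda_{\theta'}\le2\Lambda$ at every point $\theta'$ of the segment from $\theta$ to $\theta^\alpha$. Let $\sL_t$ be the Jacobian at $\theta+t(\theta^\alpha-\theta)$, and let $U_t=\sL_0^{-1}\sL_t$. Then $\partial_tU_t=U_t\sL_t^{-1}\partial_t\sL_t$. By \eqref{eq:third}, the operator norm of $\sL_t^{-1}\partial_t\sL_t$ on $\ell^\infty$ is at most $92/300<1/3$. Gr\"onwall's lemma gives $\|U_t-\mathrm{Id}\|\le e^{1/3}-1<\frac12$. Finally,
\[
\mathcal N_\alpha(\theta)-\theta^\alpha=\int_0^1(U_t-\mathrm{Id})(\theta^\alpha-\theta)\dd t .\qedhere
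\]
\end{proof}

Estimate \eqref{eq:speed} says that the explicit vector $h$ predicts the motion of $\theta^\alpha$.

\begin{lemma}\label{lem:predictor}
There is a universal $c_0\in(0,\frac14]$ with the following property. Let $s=c_0\Lambda^{-5/2}(d+\Lambda)^{-1/2}$ and $\alpha'=(1-s)\alpha$. If $\|\theta-\theta^\alpha\|_\infty\le r(\alpha)/2$, then
\[
\big\|\theta-s\alpha\,h(\theta,\alpha)-\theta^{\alpha'}\big\|_\infty\le r(\alpha').
\]
\end{lemma}

\begin{proof}
Let $B=\Lambda^{3/2}\sqrt{d+\Lambda}$. We use three estimates.

First, $\dot\theta^\alpha=-\sL^{-1}\partial_\alpha m$. So \eqref{eq:speed} gives $\|\dot\theta^\alpha-h\|_\infty\le CB$ along the path.

Second, at any point we have $D_\theta h_i[v]=(Av)_i+\Cov_i(\sigma^v,\iota)$. By \eqref{eq:varent}, this has modulus at most $4\sqrt d\,\|v\|_\infty/\alpha$.

Third, along the path $\dot h_i=\E_i[\psi\iota]$, with $\psi$ as in \eqref{eq:psi2}. Take $q=2\Lambda$. By the first estimate and \eqref{eq:varent}, $\cQ\psi$ has $L^q$ norm at most $CB$. The identity $\alpha\psi=\cQ\psi-\beta\E[\cQ\psi\,|\,Y]$ then gives
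\[
(\E_i\psi^2)^{1/2}\le a_i^{-1/q}(\E|\psi|^q)^{1/q}\le CB/\alpha .
\]
Hence $\|\dot h\|_\infty\le C\sqrt d\,B/\alpha$.

Integrating $\dot\theta$ over $[\alpha',\alpha]$ and using the three estimates, we find
\[
\big\|\theta-s\alpha\,h(\theta,\alpha)-\theta^{\alpha'}\big\|_\infty\le\big(1+4s\sqrt d\big)\frac{r(\alpha)}2+Cs\alpha B\big(1+s\sqrt d\big).
\]
Here $s\sqrt d\le c_0$ and $s\alpha B=300c_0\,r(\alpha)$. For small $c_0$, the right-hand side is at most $\frac34r(\alpha)\le r(\alpha')$.
\end{proof}

\paragraph{Algorithm.} Let $\epsilon>0$, and let $s$ be as in Lemma~\ref{lem:predictor}.
\begin{enumerate}
\item Set $\alpha=1$, and define $\theta$ by $\int e^{(\theta_i-V_i)/2}=a_i$. Apply the scaling iteration $\theta\leftarrow\theta+\log a-\log m(\theta,1)$ a total of $\lceil\log_2(1200\Lambda^2)\rceil$ times.
\item While $\alpha>\epsilon^2/(8d\tau)$, perform in this order
\[
\theta\leftarrow\theta-s\alpha\,h(\theta,\alpha),\qquad\alpha\leftarrow(1-s)\alpha,\qquad\theta\leftarrow\mathcal N_\alpha(\theta).
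\]
\item Apply $\mathcal N_\alpha$ another $j=\lceil2\log_2(1+2D/\epsilon)\rceil$ times. Return $\hat\rho=\rho/Z$.
\end{enumerate}

For the variational-type error we use one result from the proof of \cite[Theorem 3.7]{CCFDNS}. It holds for functionals convex along generalized geodesics whose JKO step always exists: if $\cG(\rho)<\infty$, then
\begin{equation}\label{eq:errlip}
\sqrt{2\tau\Err_\mu(\rho)}\le\sqrt{2\tau\Err_{\hat\mu}(\rho)}+W_2(\mu,\hat\mu)\qquad\text{for all }\mu,\hat\mu\in\cP_2(\R^d).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:intro3}]
At the initial point, $\gamma_i\le e^{(\theta_i-V_i)/2}$. So $m_i\le a_i$ and $Z\le1$. By \eqref{eq:gibbs} we have $\gamma_i\rho=e^{\theta_i-V_i}$, and the Cauchy--Schwarz inequality gives $a_i^2\le m_iZ\le m_i$. The first scaling iteration therefore moves $\theta$ by at most $\Lambda$ in the maximum norm. The scaling map has derivative $\mathrm{Id}-A=P/2$, so it is a $\frac12$-contraction with fixed point $\theta^1$. The initial error is thus at most $2\Lambda$, and after Step 1 we have
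\[
\|\theta-\theta^\alpha\|_\infty\le r(\alpha)/2 .
\]
By Lemmas~\ref{lem:predictor} and~\ref{lem:newton}, each pass through Step 2 preserves this inequality. There are at most $1+s^{-1}\log(1+8d\tau/\epsilon^2)$ passes. Together with Step 3, this gives \eqref{eq:count}.

After Step 3, Lemma~\ref{lem:newton} and \eqref{eq:masses} give $\|\log m-\log a\|_\infty\le2^{-j-1}$. Hence $m_i/Z\ge(1-2^{-j})a_i$. The measure $\hat\mu=\sum_i(m_i/Z)\delta_{x_i}$ therefore satisfies
\[
W_2(\mu,\hat\mu)\le2^{-j/2}D\le\epsilon/2 .
\]
Subtracting $(1+\alpha)\log Z$ from each $\theta_i$ divides $\gamma$ by $Z$. So Lemma~\ref{lem:dual} shows that $\hat\rho=J_\tau^\alpha(\hat\mu)$. The final value of $\alpha$ is at most $\min\{1,\epsilon^2/(8d\tau)\}$, and Theorem~\ref{thm:main} gives
\[
W_2^2\big(\hat\rho,J_\tau(\mu)\big)\le\frac{\epsilon^2}4+\frac{d\tau\alpha^2}2\le\epsilon^2 .
\]
Finally, Lemma~\ref{lem:variational} for $\hat\mu$ and \eqref{eq:errlip} give $\sqrt{2\tau\Err_\mu(\hat\rho)}\le\sqrt{2d\tau\alpha}+\epsilon/2\le\epsilon$.
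\end{proof}

\begin{remark}[Semi-discrete optimal transport]
Let $\mu^*=e^{-F}$ be any log-concave probability density, so that $\cG=\KL(\cdot\,|\,\mu^*)$. By Lemma~\ref{lem:variational}, the final plan $\hat\gamma=\gamma/Z$ satisfies
\[
\int\|x-y\|^2\dd\hat\gamma+2\tau\KL(\hat\rho\,|\,\mu^*)\le W_2^2(\hat\mu,\mu^*)+\frac{\epsilon^2}4 .
\]
The stepsize enters \eqref{eq:count} only through a logarithm. Taking $\tau$ large, we can therefore solve the transport problem between $\mu$ and $\mu^*$, with errors in both the cost and the marginals as small as desired, in a number of Newton steps that is logarithmic in the accuracy and polynomial in $\Lambda$ and $d$.
\end{remark}

\section*{Conclusions}

For the free energy with a convex potential, the error conditions of \cite{DNV} can be guaranteed in two ways. Entropic regularization produces a distance-type error of first order, and square summability of these errors suffices for convergence of the JKO and proximal-gradient algorithms. For particle inputs, Newton continuation along the entropic path meets both error conditions at a linear rate that depends only on the dimension and on the logarithm of the smallest mass.

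Two limitations remain. Theorem~\ref{thm:intro3} concerns one step with exact integrals. A complete running-time bound must include quadrature, and iterating the solver requires quantizing each output, with an error that enters through the first term of \eqref{eq:main}. Also, our proofs use the log-concavity in \eqref{eq:convex}, which is specific to the entropy. We do not know whether the same estimates hold for porous medium or congestion energies.

\end{document}
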